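# Zeroth-Order Optimization over Arbitrary Non-Convex Sets: min(κ, d) Queries per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex constraints such as sparsity are used in zeroth-order (ZO) optimization in the hope that the number of function evaluations will follow an intrinsic dimension of the constraint set. Existing guarantees are tied to particular sets and to the expansivity of their projections. We bound the query complexity on any set by the number of bits needed to describe the solution, and we determine the worst-case cost of one bit.

Our main result is that, for any Lipschitz convex function on $\mathbb R^d$ and any $N$ points, $O(d\log^2 d\,\log N)$ evaluations find a point whose value is at most that of the best of them, up to an arbitrarily small tolerance. Up to logarithms in $d$, this is worst-case optimal even among algorithms that receive full subgradients. If the function has condition number $\kappa$ and its minimizer is one of the points, then $O(\kappa\log N)$ evaluations suffice. The worst-case complexity is $\min(\kappa,d)\log N$, up to logarithms in $\min(\kappa,d)$.

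For stochastic objectives we also prove lower bounds for each individual set. They show that the dimension independence stated for ZO hard-thresholding cannot hold, although the dimension need only enter through an additive logarithmic term. All bounds count queries, not running time.

## 1 Introduction

Many black-box problems have solutions that are sparse, have low rank, or lie in the range of a generative model. They take the form

$$\min_{x}\ \big\{f(x):=\mathbb E_\xi f_\xi(x)\big\}\quad\text{s.t.}\quad x\in K,\tag{1}$$

where $K\subset\mathbb R^d$ is a known compact set, usually not convex, and only function values are available. As is customary for hard-thresholding, queries may leave $K$. The goal is either to match the best value on $K$, or to locate the solution up to a system error.

On full-dimensional convex sets, ZO optimization costs a polynomial in $d$ [4, 8, 9]. De Vazelhes, Zhang, Wu, Yuan and Gu [1] proposed to escape this through the non-convexity of $K$. Their algorithm SZOHT combines random finite differences with hard-thresholding, and was developed further in [2, 3]. They suggested that an intrinsic dimension governs the query complexity, and asked about low-rank and graph-sparse structures. Their analysis balances the gradient error against the expansivity of hard-thresholding, so it needs both strong convexity and a well-behaved projection. Other dimension-insensitive methods assume nearly sparse gradients [5, 6].

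Convex relaxation does not answer the question. The convex hull of the sparse unit vectors contains a full-dimensional ball, so at high accuracy the structure is lost. For general convex objectives, the best high-accuracy bound we know of is Protasov's $\tilde O(d^2\log(1/\varepsilon))$ [7], however simple the solution is.

**Table 1.** Query complexity. Here $H$ is the logarithm of the size of $K$, or of a fine net of $K$, and $k$ is the sparsity of the solution.

| Oracle / set | Result | Assumptions | Queries |
|---|---|---|---|
| Gradients / any | Centerpoints [10–12] | convex | $O(dH)$ |
| ZO / convex | Protasov [7] | convex | $\tilde O(d^2\log\frac1\varepsilon)$ |
| ZO / sparse | SZOHT [1], see Remark 4 | smooth, restricted strongly convex | $O(\kappa^6k\log\frac1\varepsilon)$ |
| ZO / any | **Theorem 1** | Lipschitz, convex | $O(dH\log^2d)$ |
| ZO / any | **Theorem 2** | smooth, strongly convex | $O(\kappa H)$ |
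| ZO / worst | **Theorem 3(a)** | smooth, strongly convex | $\tilde\Omega(\min(\kappa,d)H)$ |
| Gradients / worst | **Theorem 3(b)** | Lipschitz, convex | $\Omega(dH/\log d)$ |
| Random directions / each connected set | **Theorem 4** | stochastic quadratics | $\Omega(\kappa H)$ |

The closest earlier result is first-order. A gradient at a centerpoint of $N$ candidates discards a $1/(d+1)$ fraction of them, so $O(d\log N)$ gradients match the best candidate [10–12]. Finite differences turn this into $O(d^2\log N)$ values. We show that the extra factor $d$ is unnecessary: an $\Omega(1/d)$ fraction can be cut with $O(\log^2d)$ values on average.

Entropy also appears in lower bounds for comparison-based search [14] and in compressed sensing with general priors [15]. Under strong convexity, one can restart a two-point mirror descent method [13] on successive nets, but this pays for a new net at every scale. Our second algorithm pays for the description of the solution once.

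**Contributions.**

1. We give a ZO cutting method for arbitrary sets that needs no smoothness, no strong convexity and no projection. For $k$-sparse solutions it replaces $d^2$ by $dk$, up to logarithms.
2. We give a stochastic method that uses one random direction per step. Its query count depends only on the conditioning and on the description length of the solution.
3. We prove lower bounds that match both methods up to logarithms in the worst case. For stochastic objectives, we also prove lower bounds set by set.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $c,C$ for positive absolute constants. The metric entropy $H_K(\varepsilon)$ is the logarithm of the least size of an $\varepsilon$-net $S\subset K$.

Both algorithms receive a finite set $S\subset K$ and a positive probability vector $\pi$ on it. The *description length* of $u\in S$ is $\log(1/\pi(u))$, which equals $\log|S|$ for uniform $\pi$. Ties are broken by any measurable rule.

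The first algorithm uses Assumption 1 and the second uses Assumption 2.

**Assumption 1 (Lipschitz convexity).** The function $f$ is evaluated exactly. It is convex and $G$-Lipschitz on the set of points within distance $1$ of $\operatorname{conv}K$.

**Assumption 2 ($(\nu,\chi)$-regularity).** Let $\nu>0$, $\chi\ge1$ and $m=\lceil400\chi\rceil$. For every $u\in K$ and every average $x$ of $m$ points of $K$, the quantity $P=\langle\nabla f(x)-\nabla f(u),x-u\rangle$ satisfies

$$P\ge\nu\|x-u\|^2,\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(u)\|^2\le\chi\nu P .$$

Each $f_\xi$ is $\bar L$-smooth for some finite $\bar L$, and $\sigma_u^2:=\mathbb E\|\nabla f_\xi(u)\|^2$ is finite.

**Remark 1.** Suppose that $f$ is $\nu$-strongly convex and each $f_\xi$ is $L$-smooth, and put $\kappa=L/\nu$. Then Assumption 2 holds with $\chi=\kappa^2$. If the $f_\xi$ are convex, in particular if there is no noise, co-coercivity gives $\chi=\kappa$. The constant $\bar L$ only affects the finite-difference radius.

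## 3 Algorithms

### 3.1 A zeroth-order cut

Fix $\varepsilon>0$ and a sufficiently large absolute constant $C_0\ge1$. Set

$$n=d+1,\quad \delta=\min\Big\{\frac14,\frac{\varepsilon}{6G}\Big\},\quad \alpha=\frac1{32000\,n},\quad J=\lceil\log_2(640n)\rceil,\quad q_0=\lceil C_0\log n\rceil .$$

Let $p$ be a bounded probability density on $\Omega=S+B(0,\delta)$, and write $\tilde v=(v,1)\in\mathbb R^n$. By Lemma A.1 there is an invertible matrix $A$ such that

$$\phi(v):=\frac{A\tilde v}{\|A\tilde v\|}\quad\text{satisfies}\quad\mathbb E_p\,\phi\phi^\top=\frac1nI .\tag{2}$$

This is the radial isotropic position of Tyler and Forster [16, 17], used for point location in [18]. Define

$$x=\frac{\mathbb E_p[v/\|A\tilde v\|]}{\mathbb E_p[1/\|A\tilde v\|]},\qquad Q=[\,I_d,\,-x\,]A^{-1},\qquad \Lambda(\theta)=\mathbb E_p|\langle\theta,\phi\rangle|,\qquad \tau=\frac{2^{-J}\varepsilon}{2\max_{v\in\Omega}\|A\tilde v\|}.$$

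A subgradient near $x$ induces a linear function of $\phi(v)$ with mean zero, and we want to find candidates on which it is positive. If its positive part is concentrated on few candidates, a few measurements reveal them. If it is spread out, more measurements are needed, but more candidates are found. A random number of measurements covers all cases at once.

**Procedure Cut$(p)$.**

1. *Sample.* Evaluate $f(x)$. Draw $x'$ uniformly from $B(x,\delta)$. Draw $j\in\{1,\dots,J\}$ with $\Pr(j=i)=2^{-i}$ for $i<J$. Put $q=2^jq_0$ and $\omega=2^{-j/2}/2$.
2. *Query.* For independent $g_1,\dots,g_{2q}\sim\mathcal N(0,I_n)$, compute $b_i=\big(f(x'+\mu_iQg_i)-f(x')\big)/\mu_i$. The step $\mu_i>0$ is chosen from $p,j,g_i$ so that $\mu_i\|Qg_i\|\le\delta$ and $4qGd\,\mu_i\|Qg_i\|^2\le\alpha\tau\delta$.
3. *Fit.* Let $\hat\theta$ minimize $\Lambda$ subject to $|\langle\hat\theta,g_i\rangle-b_i|\le\tau$ for $i\le q$. If this is infeasible, let $\hat\theta=0$.
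4. *Test.* With $\beta_i=b_i-\langle\hat\theta,g_i\rangle$, put
$$\hat\rho=\Big(\frac1q\sum_{i>q}\beta_i^2\Big)^{1/2},\qquad \hat\ell(v)=\Big\langle\hat\theta+\frac1q\sum_{i>q}\beta_ig_i,\ \phi(v)\Big\rangle .$$
Return $x$ and $F=\{v\in\Omega:\hat\ell(v)>2\omega\hat\rho+4\tau\}$.

**Proposition 1** (Proof in Appendix B). *Let Assumption 1 hold.*

*(a) Cut$(p)$ uses $O(\log^2n)$ evaluations in expectation.*

*If $f(x)>f(u)+\varepsilon$ for some $u\in S$, then also:*

*(b) $\mathbb E\,p(F)\ge10\alpha$;*

*(c) $\Pr(v\in F)\le2\alpha$ for every $v\in B(u,\delta)$.*

### 3.2 The cutting algorithm

Since a cut may err, we halve weights instead of deleting candidates.

**Algorithm 1.** Let $p_1=\sum_{u\in S}\pi(u)\,\mathrm{Unif}(B(u,\delta))$. For $t=1,2,\dots$:

1. Compute $(x_t,F_t)=\mathrm{Cut}(p_t)$.
2. Set $p_{t+1}\propto p_t\,(1-\tfrac12\mathbf 1_{F_t})$.

When stopped, output the $x_t$ of smallest value.

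### 3.3 The barycenter algorithm

Under Assumption 2, a single directional derivative carries evidence about the solution. We accumulate it in weights, as in probabilistic bisection and its graph versions [21, 22]. The difficulty is that the distance to the solution, and hence the right step size, is unknown. We therefore estimate a center and a scale together, by a regularized form of the Douady–Earle barycenter [23]. The update uses Catoni's function $\psi(\lambda)=1+\lambda+\lambda^2/2$ [24].

**Algorithm 2.** The parameters are $r_0,\mu,T$. Put $\gamma=1/(320\chi)$ and $p_1=\pi$. For $t=1,\dots,T$:

1. Let $(x_t,r)\in\mathbb R^d\times(0,\infty)$ minimize $\sum_vp_t(v)\log(D_v/r)$, where $D_v=\|x_t-v\|^2+r^2+r_0^2$. Put $w_v=r^2/D_v$ and $n_v=r(x_t-v)/D_v$.
2. Let $\hat x$ be the average of $m$ independent draws from the probability vector $(2w_vp_t(v))_v$.
3. Draw $\xi$ and $g\sim\mathcal N(0,I_d)$. Let $\bar Y$ be the truncation to $[-1,1]$ of
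$$Y=\frac{f_\xi(\hat x+\mu g)-f_\xi(\hat x)}{40\chi\nu r\mu}.$$
4. Set $p_{t+1}(v)\propto p_t(v)\,\psi(c_v/8)$, where $c_v=\bar Y\langle g,n_v\rangle+(\bar Y^2-\gamma)(1-2w_v)$.

Output the point of $S$ nearest to $x_t$, for a uniformly random $t\le T$.

The first term of $c_v$ favors candidates that lie downhill. The second favors distant candidates when the derivative is large, and nearby ones when it is small. Step 2 is Maurey's sampling device. We let $\mu=0$ stand for exact directional derivatives.

## 4 Convergence analysis

**Theorem 1** (Proof in Appendix C.1). *Let Assumption 1 hold. For every $u\in S$, the expected number of evaluations until Algorithm 1 has evaluated a center with $f(x_t)\le f(u)+\varepsilon$ is at most*

$$1+C\,d\,\log^2(2d)\,\log\frac1{\pi(u)} .$$

The bound does not depend on $\varepsilon$, on $G$, or on the geometry of $S$. The minimizer of $f$ need not be near $S$.

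**Remark 2 (Relaxation).** In this generality the output must be allowed to leave $S$. Let $S$ consist of $N$ unit vectors and let $f_u(x)=\max_{v\ne u}\langle v,x\rangle$. The best point of $S$ is $u$. But $f_u(x)=\max_v\langle v,x\rangle$ unless $u$ is the unique maximizer, so finding $u$ takes $\Omega(N)$ values.

**Theorem 2** (Proof in Appendix C.2). *Let Assumption 2 hold. For every $u\in S$, Algorithm 2 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\frac{\|x_t-u\|^2}{\|x_t-u\|^2+2r_0^2}\le\frac{2560\,\chi\log(1/\pi(u))}{T}+\frac{6\sigma_u^2}{\nu^2r_0^2}+\frac{24d^{3/2}\bar L\mu}{\nu r_0}+\frac1{20}.$$

*If each term on the right is at most $1/20$, the output is within $6r_0$ of $u$ with probability at least $3/4$.*

**Corollary 1** (Arbitrary sets; proof in Appendix C.3). *Each of the following holds with probability at least $3/4$.*

*(a) Under Assumption 1, $O\big(1+d\log^2(2d)\,H_K(\varepsilon/2G)\big)$ evaluations give a point of value at most $\min_Kf+\varepsilon$.*

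*(b) Under Assumption 2, if $x^*\in K$ and $\varepsilon\ge154\,\sigma_{x^*}/\nu$, then $O\big(1+\chi H_K(\varepsilon/154\chi)\big)$ evaluations give a point of $K$ within $\varepsilon$ of $x^*$.*

**Remark 3 (Generality and system error).** Let $K$ be the set of $k$-sparse vectors in the unit ball. The restricted strong convexity and smoothness assumptions of [1], at sparsity level $s=(m+1)k$, imply Assumption 2 with $\chi=\kappa^2$ and $\bar L=\lceil d/s\rceil L_s$. The required level is $O(\kappa^2k)$, against $O(\kappa^4k)$ in [1]. The query count is $O(\kappa^2k\log(\kappa d/k\varepsilon))$ for $\varepsilon\le1/2$. The system error vanishes when $x^*$ minimizes every $f_\xi$.

### 4.1 Dependence of the query complexity on the dimension

We first show that neither cost per bit can be lowered in general.

**Theorem 3** (Proof in Appendix C.4). *Let $J\ge1$. The following bounds hold for all randomized adaptive algorithms that succeed with probability $3/4$.*

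*(a) For $C\le m\le d$, there is a set $S$ of $m^J$ points such that identifying the minimizer of a $1$-strongly convex, $321m$-smooth function minimized in $S$ takes at least $cJm/\log m$ exact evaluations.*

*(b) For $d\ge2$, there are a set $S$ of $d^J$ points and an $\varepsilon>0$ such that finding an $\varepsilon$-minimizer of a $3$-Lipschitz convex function minimized in $S$ takes at least $cJd$ queries, even if each query returns the value and a subgradient.*

**Corollary 2** (Proof in Appendix C.3). *Let $m=\min(\kappa,d)\ge C$ and $N\ge m$. Consider functions of condition number at most $\kappa$ whose minimizer lies in a known set of $N$ points. The worst-case number $\mathcal Q$ of exact evaluations needed to identify the minimizer satisfies*

$$\frac{c\,m}{\log^2m}\,\log N\ \le\ \mathcal Q\ \le\ C\,m\log^2m\,\log N .$$

For stochastic objectives we can treat each set separately. We consider two oracles, both of which draw a fresh $\xi$ at every call.

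- *Random directions.* For a fixed $q\ge1$, the algorithm chooses $x$. It receives $q$ independent Gaussian directions and the exact derivatives of $f_\xi$ at $x$ along them, at cost $q$. This is the information used by SZOHT with full supports and $\mu\to0$. Put $\iota=1$.
- *Two points.* The algorithm chooses any two points of a fixed bounded domain. It receives both values of $f_\xi$, at cost $1$. Put $\iota=\log\log(16d)$.

**Theorem 4** (Proof in Appendix C.5). *Let $K$ be any compact set and $\kappa\ge3$. Suppose that $H:=H_K(2\varepsilon)\ge\log16$, and put $J=\lceil\log_2(\operatorname{diam}K/\varepsilon)\rceil$. Consider objectives with $L/\nu\le\kappa$ whose components $f_\xi$ are convex, $L$-smooth and minimized at a common $x^*\in K$. With either oracle, locating $x^*$ within $\varepsilon$ with probability $3/4$ costs at least*

$$c\,\kappa\,\min\{H/\iota,\ H^2/J\}.$$

*If $K$ is connected, it costs at least $c\kappa H/\iota$.*

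Thus, for every connected $K$, the random-direction complexity of this class lies between $c\kappa H_K(2\varepsilon)$ and $C\kappa H_K(\varepsilon/154\kappa)$. Divided by $\log(1/\varepsilon)$, its limit superior is within absolute constants of $\kappa$ times the upper Minkowski dimension of $K$. This identifies the intrinsic dimension suggested in [1].

**Remark 4 (SZOHT is not dimension independent).** For sparse vectors, Theorem 4 gives a bound that grows with $d$, in conflict with Corollary 2 of [1]. The proof there applies an estimate for a fixed support to a support that depends on the sampled directions.

The failure can be seen directly. Take $f(x)=\frac12\|x-e_1\|^2$, start at $0$, and use full supports. Fix the number $k$ of retained coordinates and the number $q$ of directions. Coordinate $l$ of the gradient estimator has the form $\langle a,\zeta_l\rangle$, where the $\zeta_l\in\mathbb R^q$ are independent standard Gaussians.

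Fix $M$. With probability tending to $1$ as $d\to\infty$, for each $i\le q$ at least $k$ indices $l\neq1$ outside the current support satisfy $\|\zeta_l-Me_i\|\le1$. Whatever $a$ is, $k$ coordinates then have magnitude at least $(M/\sqrt q-1)\|a\|$, while the first has magnitude at most $\|\zeta_1\|\|a\|$. As $M$ is arbitrary, the first coordinate stays zero for any fixed number of steps with probability $1-o(1)$. The error then remains at least $1$.

## 5 Applications

To apply the results, one only needs a covering number. The following standard bounds are for subsets of the unit ball and small $\varepsilon$ (see [27] for low rank).

| Structure | $H_K(\varepsilon)$ |
|---|---|
| $k$-sparse vectors | $\Theta(k\log(ed/k)+k\log(1/\varepsilon))$ |
| Connected supports of size $k$ in a graph of degree $D$ | $O(\log d+k\log(D/\varepsilon))$ |
| $n\times n$ matrices of rank at most $r$ | $\Theta(nr\log(1/\varepsilon))$ |
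| Image of the unit ball of $\mathbb R^k$ under an $M$-Lipschitz map | $O(k\log(1+M/\varepsilon))$ |

For Lipschitz convex objectives, the best $k$-sparse value is matched with $\tilde O(dk\log(G/\varepsilon))$ evaluations. The best rank-$r$ value is matched with $\tilde O(n^3r\log(G/\varepsilon))$, against $\tilde O(n^4\log(G/\varepsilon))$ from [7].

For the class of Theorem 4 and $\varepsilon\le c/\kappa$, the random-direction complexity is $\Theta(\kappa nr\log(1/\varepsilon))$ for rank $r$. For sparse vectors it is

$$\Theta\big(\kappa k\log(ed/k)+\kappa k\log(1/\varepsilon)\big).$$

A dimension-free linear rate is therefore attainable after a one-time logarithmic cost.

## 6 Conclusion

On any set, one bit of the solution costs about $\min(\kappa,d)$ function values at most, and on some sets it costs that much. Expansivity of the projection is not an obstacle to query efficiency.

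Both algorithms maintain weights on a net, whose size is exponential in the entropy, and we claim no efficient implementation. Finding one for structured sets remains open. So do the logarithmic gaps and the noiseless complexity of each individual set.

# Supplementary material

## A Auxiliary lemmas

**Lemma A.1** (after [16, 17]). *If $p$ has a bounded density and compact support, some invertible $A$ satisfies (2).*

*Proof.* Minimize the continuous function $\mathbb E_p\log\|A\tilde v\|$ subject to $\det A=1$. For a top right singular vector $w$ of $A$, we have $\|A\tilde v\|\ge\|A\|\,|\langle w,\tilde v\rangle|$.

The expectation $\mathbb E_p\log|\langle w,\tilde v\rangle|$ is bounded below uniformly over unit vectors $w$. Indeed, if the first $d$ coordinates of $w$ are small enough, then $|\langle w,\tilde v\rangle|\ge1/2$ on the support. Otherwise $\langle w,\tilde v\rangle$ has a uniformly bounded density.

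The objective thus tends to infinity with $\|A\|$, and a minimizer exists. Differentiating along $e^{sB}A$ gives $\mathbb E_p\,\phi^\top B\phi=0$ for every traceless $B$. So $\mathbb E_p\,\phi\phi^\top$ is a multiple of $I$, and its trace is $1$. ∎

**Lemma A.2** (after [20]). *Let $f$ be convex and $G$-Lipschitz near $B(x,2\delta)$, let $x'$ be uniform in $B(x,\delta)$, and let $\mu\|v\|\le\delta$. Then*

$$\mathbb E\Big|\frac{f(x'+\mu v)-f(x')}{\mu}-\langle\nabla f(x'),v\rangle\Big|\le\frac{2Gd\mu\|v\|^2}{\delta}.$$

*Proof.* Almost surely $f$ is differentiable at $x'$ and $x'+\mu v$. By convexity the error lies between $0$ and $\langle\nabla f(x'+\mu v)-\nabla f(x'),v\rangle$. The mean of the latter is at most $2G\|v\|$ times the total variation distance between the laws of the two points. That distance is at most $1-(1-\mu\|v\|/\delta)^d\le d\mu\|v\|/\delta$. ∎

**Lemma A.3** ($M^*$ bound; [19, Theorem 5.1]). *Let $U\subset\mathbb R^n$ be bounded, let $\eta\ge0$, and let $g,g_1,\dots,g_q$ be independent standard Gaussian vectors. Then*

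$$\mathbb E\sup\Big\{\|e\|:e\in U,\ \frac1q\sum_i|\langle e,g_i\rangle|\le\eta\Big\}\le\sqrt{\frac{8\pi}q}\;\mathbb E\sup_{e\in U}|\langle g,e\rangle|+\sqrt{\frac\pi2}\,\eta .$$

The next estimate is of a kind familiar from the study of subspaces of $L_1$ [28].

**Lemma A.4.** *Under (2), $\|\theta\|\le n\Lambda(\theta)$ for every $\theta$, and*

$$\mathbb E\sup_{\Lambda(\theta)\le1}|\langle g,\theta\rangle|\le n\big(\sqrt{2\log n}+1\big).$$

*Proof.* The identity $\theta=n\,\mathbb E_p[\langle\theta,\phi\rangle\phi]$ gives the first claim. If $\Lambda(\theta)\le1$, then $|\langle\theta,\phi\rangle|\le n$ everywhere. For $s=\sqrt{2\log n}$, the same identity gives

$$|\langle g,\theta\rangle|\le n\big(s+n\,\mathbb E_p(|\langle g,\phi\rangle|-s)_+\big).$$

For a standard normal $Z$, we have $\mathbb E(|Z|-s)_+\le e^{-s^2/2}=1/n$. ∎

We also use Bernstein's inequality. For unit vectors $a,b$ and $0<\omega\le1$,

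$$\Pr\Big(\Big|\frac1q\sum_{i\le q}\langle a,g_i\rangle\langle b,g_i\rangle-\langle a,b\rangle\Big|>\omega\Big)\le2e^{-cq\omega^2}.\tag{3}$$

## B Proof of Proposition 1

The procedure makes $2q+2$ evaluations, and $\mathbb E\,2^j=J+1$. This proves (a). Assume now that $f(x)>f(u)+\varepsilon$.

**The linear function.** Put $a=\nabla f(x')$, which exists almost surely, and $\theta=Q^\top a$. Define

$$\ell(v):=\langle\theta,\phi(v)\rangle=\frac{\langle a,v-x\rangle}{\|A\tilde v\|}.$$

The choice of $x$ gives $\mathbb E_p\ell=0$. Writing $\Lambda=\Lambda(\theta)$, we obtain $\mathbb E_p\ell_+=\Lambda/2$. For $v\in B(u,\delta)$, convexity gives

$$\langle a,v-x\rangle\le f(v)-f(x')+G\delta\le f(u)-f(x)+3G\delta\le-\varepsilon/2 .\tag{4}$$

So $\ell<0$ on that ball. By (4) and Lemma A.4,

$$\tau\le2^{-J}|\ell(u)|\le2^{-J}\|\theta\|\le2^{-J}n\Lambda .\tag{5}$$

Let $\mathcal E_0$ be the event that $|b_i-\langle\theta,g_i\rangle|\le\tau$ for all $i\le2q$. Lemma A.2, Markov's inequality and a union bound give $\Pr(\mathcal E_0)\ge1-\alpha$.

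**The fit.** Put $e=\theta-\hat\theta$ and $\rho=\|e\|$. On $\mathcal E_0$ the vector $\theta$ is feasible in step 3. Hence $\Lambda(e)\le2\Lambda$, and $|\langle e,g_i\rangle|\le2\tau$ for $i\le q$.

Condition on $(x',j)$, and apply Lemma A.3 with $U=\{e':\Lambda(e')\le2\Lambda\}$ and $\eta=2\tau$. Let $\mathcal E_1$ be the event that the supremum there is at most twice the stated bound. Its conditional probability is at least $1/2$. By Lemma A.4 and $q\ge2^j\log n$, on $\mathcal E_0\cap\mathcal E_1$ we have

$$\rho\le53\cdot2^{-j/2}n\Lambda+6\tau .\tag{6}$$

**The test.** Fix $v$. Condition also on $g_1,\dots,g_q$, which fixes $e$. Apply (3) to the remaining directions and to the normalized pairs $(e,e)$, $(e,\phi(v))$ and $(\phi(v),\phi(v))$. The first two are not needed if $e=0$.

Since $q\omega^2=q_0/4$, for large $C_0$ all three estimates hold on an event $\mathcal E_v$ of probability at least $1-\alpha$. On $\mathcal E_0\cap\mathcal E_v$, the triangle and Cauchy–Schwarz inequalities give

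$$|\hat\ell(v)-\ell(v)|\le\omega\rho+2\tau,\qquad \rho/2-\tau\le\hat\rho\le2\rho+\tau .$$

The threshold $2\omega\hat\rho+4\tau$ therefore lies between $\omega\rho+2\tau$ and $4\omega\rho+5\tau$. On this event,

$$\ell(v)\le0\ \Rightarrow\ v\notin F,\qquad\qquad \ell(v)>5\omega\rho+7\tau\ \Rightarrow\ v\in F .\tag{7}$$

The first implication and (4) prove (c).

**Summing over scales.** Put $\lambda_i=160\cdot2^{-i}n\Lambda$. On $\mathcal E_0\cap\mathcal E_1$, (5) and (6) give $5\omega\rho+7\tau\le\lambda_j$. The event $\{\ell(v)>\lambda_j\}$ depends only on $(x',j)$, so (7) yields

$$\Pr(v\in F)\ge\tfrac12\Pr(\ell(v)>\lambda_j)-2\alpha .\tag{8}$$

Since $\ell\le n\Lambda\le\lambda_0$ and $\lambda_J\le\Lambda/4$, we have pointwise

$$\ell_+\le\frac\Lambda4+\sum_{i=1}^J2\lambda_i\,\mathbf 1\{\ell>\lambda_i\}.$$

Integrating against $p$ and using $\mathbb E_p\ell_+=\Lambda/2$ gives

$$\sum_{i=1}^J2^{-i}\,p(\ell>\lambda_i)\ge\frac1{1280n}=25\alpha .$$

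Finally, $\Pr(j=i)\ge2^{-i}$ and $j$ is independent of $x'$. Integrating (8) against $p$ gives $\mathbb E\,p(F)\ge12.5\alpha-2\alpha$, which proves (b). ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 1

Let $\mathcal U$ be the uniform distribution on $B(u,\delta)$, and put $\Psi_t=\int\log(p_t/p_1)\,d\mathcal U$. Then $\Psi_1=0$. Since $\mathcal U\le p_1/\pi(u)$, Jensen's inequality gives $\Psi_t\le\log(1/\pi(u))$. Also,

$$\Psi_{t+1}-\Psi_t=-\log\big(1-\tfrac12p_t(F_t)\big)-\mathcal U(F_t)\log2\ \ge\ \tfrac12p_t(F_t)-\mathcal U(F_t).$$

Each $p_t$ is bounded, so Proposition 1 applies. Whenever $f(x_t)>f(u)+\varepsilon$, the increment has conditional mean at least $3\alpha$.

Let $R$ be the number of rounds before this inequality on $f(x_t)$ first fails. The event $\{R\ge t\}$ is determined before the random choices of round $t$. Summing the increments gives $3\alpha\,\mathbb E\min(R,T)\le\log(1/\pi(u))$ for every $T$. Hence $\mathbb ER\le Cd\log(1/\pi(u))$.

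Each of these rounds has conditional expected cost $O(\log^2n)$, and the next center costs one evaluation. ∎

### C.2 Proof of Theorem 2

**The barycenter.** The objective in step 1 tends to infinity when $r\to0$, $r\to\infty$ or $\|x\|\to\infty$. So a minimizer exists. Its first-order conditions are

$$\sum_vp_t(v)\,n_v=0,\qquad\sum_vp_t(v)\,w_v=\tfrac12 .$$

They have three consequences.

- We always have $\sum_vp_t(v)c_v=0$.
- Since $w_v\le r^2/(r^2+r_0^2)$, we have $r\ge r_0$.
- The vector in step 2 is a probability vector with mean $x_t$ and variance at most $2r^2\sum_vp_t(v)(1-w_v)=r^2$. Thus $\mathbb E\hat x=x_t$ and $\mathbb E\|\hat x-x_t\|^2\le r^2/m$.

Note also that $\|n_v\|^2\le w_v(1-w_v)\le\min\{w_v,1/4\}$.

Condition on the past and first take $\mu=0$. Write $z=x_t-u$ and $\Gamma=\nabla f_\xi(\hat x)$, and omit the subscript $u$ from $D,w,n,\sigma$. Then $Y=\langle\Gamma,g\rangle/(40\chi\nu r)$. Put $s^2=\mathbb EY^2$ and $V=\mathbb E\bar Y^2\le s^2$.

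**The signal.** Given $\hat x$, Assumption 2 gives $P\ge\nu\|\hat x-u\|^2$ and $\mathbb E_\xi\|\Gamma\|^2\le2\chi\nu P+2\sigma^2$. Average these two lower bounds on $P$. Young's inequality gives

$$\langle\nabla f(u),\hat x-u\rangle\ge-\frac\nu4\|\hat x-u\|^2-\frac{\sigma^2}\nu,\qquad \langle\nabla f(\hat x),x_t-\hat x\rangle\ge-\frac{\mathbb E_\xi\|\Gamma\|^2}{8\chi\nu}-2\chi\nu\|x_t-\hat x\|^2 .$$

Adding the three estimates and averaging over $\hat x$, we get

$$\langle\mathbb E\Gamma,z\rangle\ge\frac\nu4\|z\|^2+\frac{\mathbb E\|\Gamma\|^2}{8\chi\nu}-\frac{3\sigma^2}{2\nu}-\frac{2\chi\nu r^2}m .$$

Divide by $40\chi\nu D$, and use $D\ge2r_0^2$ and $m\ge400\chi$. With $\Delta=6\sigma^2/(\nu r_0)^2+1/25$, this reads

$$\mathbb E\,Y\langle g,n\rangle\ge\frac{2\gamma\|z\|^2}D+5ws^2-\gamma\Delta .$$

Since $\Pr(|Y|>1)\le V$ and $\mathbb EY^2\langle g,n\rangle^2\le3ws^2$, truncation loses at most

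$$\mathbb E\big[|Y\langle g,n\rangle|\,\mathbf 1_{|Y|>1}\big]\le\sqrt{3ws^2V}\le3ws^2+V/4 .$$

The second term of $c_u$ has mean at least $V-2ws^2-\gamma(1-2w)$. Using $2\|z\|^2/D-(1-2w)=1-2r_0^2/D$, we conclude that

$$\mathbb E\,c_u\ge\gamma\Big(1-\frac{2r_0^2}D-\Delta\Big)+\frac34V .\tag{9}$$

**Second moments.** Given $\Gamma$, we can write $\bar Y^2=h(Z)$, where $Z$ is the component of $g$ along $\Gamma$ and $h(Z)=\min\{a^2Z^2,1\}$ for some $a$. Gaussian integration by parts gives

$$\mathbb EZ^2h(Z)=\mathbb E[h(Z)+Zh'(Z)]\le3\,\mathbb Eh(Z).$$

The other components of $g$ are independent of $Z$, so $\mathbb E\bar Y^2\langle g,n_v\rangle^2\le3V\|n_v\|^2$. Hence, for every $v$,

$$\mathbb E\,c_v^2\le3\big(\tfrac34V+V+\gamma^2\big)\le6V+3\gamma^2 .\tag{10}$$

**The weight of $u$.** Since $\psi(\lambda)\psi(-\lambda)\ge1$, we have $\log\psi(\lambda)\ge\lambda-\lambda^2/2$. The normalizing constant in step 4 is $1+\sum_vp_t(v)c_v^2/128$. By (9), (10) and $D\ge\|z\|^2+2r_0^2$,

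$$\mathbb E\log\frac{p_{t+1}(u)}{p_t(u)}\ge\frac{\mathbb Ec_u}8-\frac{6V+3\gamma^2}{64}\ge\frac\gamma8\Big(\frac{\|z\|^2}{\|z\|^2+2r_0^2}-\Delta-\frac{3\gamma}8\Big).$$

For $\mu>0$, the value $\bar Y$ changes by at most $\bar L\mu\|g\|^2/(80\chi\nu r_0)$. Each $c_v$ changes by at most $2+\|g\|/2$ times that amount. The function $\log\psi$ is $1$-Lipschitz, and $\mathbb E[\|g\|^2(2+\|g\|/2)]\le3d^{3/2}$. So the left side changes by at most $\frac\gamma8\cdot24d^{3/2}\bar L\mu/(\nu r_0)$.

Sum over $t$, and use $p_{T+1}(u)\le1$ and $1/25+3\gamma/8\le1/20$. This proves the displayed bound.

If that bound is at most $1/5$, Markov's inequality gives $\|x_t-u\|\le3r_0$ with probability at least $34/45>3/4$ for a random $t$. Passing to the nearest point of $S$ at most doubles the distance to $u$. ∎

### C.3 Proofs of Corollaries 1 and 2

Take $\pi$ uniform throughout.

For Corollary 1(a), apply Theorem 1 with tolerance $\varepsilon/2$ to an $\varepsilon/(2G)$-net. Stop after four times the expected-cost bound.

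For Corollary 1(b), Assumption 2 and Cauchy–Schwarz give $\sigma_u\le\sigma_{x^*}+\chi\nu\|u-x^*\|$. Take $r_0=\varepsilon/7$ and an $\varepsilon/(154\chi)$-net. The net point nearest to $x^*$ has $\sigma_u\le\nu r_0/11$. Apply Theorem 2 with small $\mu$.

For the upper bound of Corollary 2, use Theorem 2 if $\kappa\le d$, with $6r_0$ below the separation of $S$. Otherwise use Theorem 1 with $G=L(\operatorname{diam}S+1)$, and round the output to $S$. For small enough $\varepsilon$, strong convexity makes the rounding correct.

For the lower bound, apply Theorem 3(a) with $m'=\min\{d,\lfloor\kappa/321\rfloor\}$ and $J=\lfloor\log N/\log m'\rfloor$. ∎

### C.4 Proof of Theorem 3

Both parts nest $J$ independent problems, in the manner of [26]. One *level* hides an index $i$. It turns a function $f'$ minimized at $u'$ into a function $f$ minimized at $e_i+\rho u'$. Thus $S=\{\sum_{j\le J}\rho^{j-1}e_{i_j}\}$.

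**One level for (a).** We work in $\mathbb R^m$, and add half the squared norm of the other coordinates at the end. Let $\varphi$ be the $64m$-smooth Moreau envelope of $4\operatorname{dist}(\cdot,[0,1])$. It vanishes on $[0,1]$, is $4$-Lipschitz, and is at least $4\operatorname{dist}(\cdot,[0,1])-1/(8m)$.

For $i\le m$ and $\|w\|_\infty\le1$, put

$$y=5e_i-2\cdot\mathbf 1+w,\qquad F(x)=\tfrac12\|x\|^2+\sum_l\varphi(x_l)-\langle y,x\rangle .$$

The function $k(z)=F(e_i+z)-F(e_i)-\frac12\|z\|^2$ is convex. Coordinate $i$ of $y-e_i$ lies in $[1,3]$, and the others lie in $[-3,-1]$. Checking each coordinate gives

$$k(0)=0,\qquad\|\nabla k\|_\infty\le7,\qquad k(z)\ge\|z\|_1-\tfrac18 .$$

Call $f'=\frac12\|\cdot\|^2+h'$ *admissible* if:

- $h'$ is convex, $h'(0)=0$ and $\|\nabla h'\|_\infty\le8$;
- $h'$ is $320m$-smooth, and its Hessian is at most $64mI$ almost everywhere on $\{\|x\|_1>2\}$;
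- the minimizer $u'$ of $f'$ satisfies $\|u'\|_1\le2$.

The innermost function is $\frac12\|x\|^2$, which is admissible.

Let $M(a,b)=\max(a,b)$ if $|a-b|\ge\frac18$, and $M(a,b)=\frac{a+b}2+2(a-b)^2+\frac1{32}$ otherwise. This function is convex and $C^1$, and its partial derivatives are nonnegative with sum $1$. With $\rho=1/100$, define

$$f(e_i+z)=F(e_i)+\tfrac12\|z\|^2+M\big(k(z),k'(z)\big),\qquad k'(z)=\tfrac12+\rho^2h'(z/\rho).$$

Since $|k'(z)-\frac12|\le8\rho\|z\|_1$, we have two regimes.

- If $\|z\|_1\ge1$, then $k-k'>\frac18$. So $f=F$ outside $R_i:=\{x:\|x-e_i\|_1<1\}$. These regions are disjoint and do not contain $0$.
- If $\|z\|_1\le3\rho$, then $k'-k>\frac18$. There $f$ equals $\rho^2f'(z/\rho)$ plus a constant, so its minimizer is $e_i+\rho u'$.

The function $h=f-\frac12\|\cdot\|^2$ equals $M(k,k')-x_i$ plus a constant. It is therefore convex, with $h(0)=0$ and $\|\nabla h\|_\infty\le8$.

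On $\{\|z\|_1\le3\rho\}$ its Hessian is that of $h'$. Elsewhere $\|z/\rho\|_1>2$, so its Hessian has norm at most $64m+4\|\nabla k-\nabla k'\|^2\le320m$ almost everywhere. On $\{\|x\|_1>2\}$ we have $f=F$. Hence $f$ is admissible, and in particular it is $1$-strongly convex and $321m$-smooth.

Choose $i$ uniformly. Choose $w\sim\mathcal N(0,I/(2\log16m))$ conditioned on $\|w\|_\infty\le1$, an event of probability at least $7/8$. Put $n=\lfloor m/(200\log16m)\rfloor$. We claim that an algorithm observing $\langle y,x\rangle$ places one of its first $n$ queries in $R_i$ with probability at most $1/2$.

The argument follows [25]. Remove the conditioning, at a cost of $1/8$ in probability, and orthonormalize the queries. Up to known terms, the answers are $5\langle v_t,e_i\rangle$ plus fresh Gaussian noise, for unit vectors $v_t$. Let $\mathbb P_i$ be their law, and let $\mathbb P_0$ be the law without the term $5e_i$. Then

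$$\frac1m\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{25n\log16m}{m}\le\frac18 .$$

By Pinsker's inequality, the average total variation distance is at most $1/4$. Under $\mathbb P_0$, the queries meet at most $n$ regions. The probability in question is thus at most $n/m+1/4+1/8\le1/2$.

**One level for (b).** Let $\Sigma$ be the probability simplex, and put

$$h_i(x)=\max_{l\ne i}x_l+2\operatorname{dist}(x,\Sigma).$$

This function is convex, $3$-Lipschitz and zero at $e_i$. On $\Sigma$ we have $\|x-e_i\|\le2(1-x_i)\le2d\,h_i(x)$. Comparing $x$ with its projection on $\Sigma$ gives $h_i(x)\ge\|x-e_i\|/(2d)$ everywhere.

Suppose that $f'\ge0$ is convex and $3$-Lipschitz, with $f'(0)\le2$ and a unique minimizer $u'$ of norm at most $2$. The innermost function is $\|x\|$. With $\rho=1/(200d)$, put

$$f(e_i+z)=\max\Big\{h_i(e_i+z),\ \frac1{20d}+\frac{\rho}{12d}f'(z/\rho)\Big\}.$$

The second term is at most $\frac1{20d}+\frac\rho{6d}+\frac{\|z\|}{4d}$, so the first is larger whenever $\|z\|\ge\frac12$. At $z=\rho u'$ the first term is at most $6\rho<\frac1{20d}$. Hence $f$ has the same properties as $f'$, with unique minimizer $e_i+\rho u'$.

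Let $R_l$ be the set of points whose first largest coordinate is $l$. If $x\in R_l$ with $l\ne i$, then $\|x-e_i\|\ge\frac12$, so $f(x)=x_l+2\operatorname{dist}(x,\Sigma)$. At such a point, the oracle returns $e_l$ plus a fixed subgradient of $2\operatorname{dist}(\cdot,\Sigma)$. On $R_i$ it returns a subgradient of an active term, computed recursively.

A query outside $R_i$ thus only excludes one index. For uniform $i$, the first $n=\lfloor d/2\rfloor$ queries meet $R_i$ with probability at most $1/2$.

**Adding the levels.** In either construction, draw the levels independently and fix the algorithm's coins. For a query $x$, put $x^{[1]}=x$ and $x^{[j+1]}=(x^{[j]}-e_{i_j})/\rho$. Its *depth* is the largest $j$ such that $x^{[l]}\in R_{i_l}$ for all $l\le j$.

The answer to a query of depth $j-1$ is determined by the levels before $j$ and, in (a), by the number $\langle y_j,x^{[j]}\rangle$. Let $T_j\le\infty$ be the index of the first query of depth at least $j$, with $T_0=1$. The levels before $j$ determine the run up to the choice of query $T_{j-1}$. Conditionally on them, the one-level bound gives $T_j\ge T_{j-1}+n$ with probability at least $1/2$.

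The number of such levels dominates a binomial variable with parameters $J$ and $1/2$. So $T_J\ge1+nJ/2$ with probability at least $1/2$.

Count the output as a final query. A correct output has depth $J$. In (b) this holds for small $\varepsilon$, because there are finitely many functions, each coercive with a unique minimizer, and all points near that minimizer have depth $J$. Success with probability $3/4$ therefore needs at least $nJ/2$ queries. ∎

### C.5 Proof of Theorem 4

**The instance.** Let $S\subset K$ be a maximal set with pairwise distances greater than $2\varepsilon$, so that $\log|S|\ge H$. Draw $u$ uniformly from $S$.

Let $W=(X+X^\top)/\sqrt{2d}$, where $X$ has independent standard Gaussian entries. For a unit vector $z$, the vector $Wz$ is Gaussian with covariance $(I+zz^\top)/d$. Condition $W$ on $\|W\|\le6$. Since $\mathbb E\|W\|\le2\sqrt2$, this at most doubles any density. Define

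$$f_\xi(x)=\frac{\beta\lambda}2(x-u)^\top\Big(I+\frac W{12}\Big)(x-u)+\zeta .$$

Here $\beta$ is Bernoulli with mean $3/\kappa$, and $\log\lambda$ is uniform on $[0,\log2]$. The constant $\zeta$ is a centered Gaussian whose standard deviation bounds the first term on the two-point query domain. For random directions take $\zeta=0$. All these variables are independent.

Each $f_\xi$ is convex and $3$-smooth. Since $\mathbb EW=0$, the function $f$ is $(3/\kappa)$-strongly convex.

Calls with $\beta=0$ can be simulated without knowing $u$. By Markov's inequality, an algorithm with $T$ calls yields one with $n=\lfloor12T/\kappa\rfloor$ calls, all with $\beta=1$, that identifies $u$ with probability at least $1/2$. Fix its coins so that this still holds. By Fano's inequality, its transcript carries at least $H/2-\log2\ge H/4$ nats about $u$.

**Revealing the scale.** Let $x_t$ be the query point, or the midpoint of the two points. Before each answer, reveal

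$$j_t=\max\{0,\lceil\log_2(\|x_t-u\|/\varepsilon)\rceil\}.$$

Fix $x_0\in K$ and put $j_0=J$. Let $i_t=\min_{s\le t}j_s$, and let $c_t$ be a point $x_s$ attaining this minimum. Then $\|c_t-u\|\le2^{i_t}\varepsilon$. The drops $\Delta_t=i_{t-1}-i_t$ sum to at most $J$.

If $\|x_t-c_{t-1}\|>2^{i_{t-1}+1}\varepsilon$, the past determines $\|x_t-u\|$ within a factor of $3$. Otherwise $j_t\le i_{t-1}+2$. In both cases, the past and $\Delta_t$ leave at most three values for $j_t$.

A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)\le1+\sqrt a$. So the scales reveal at most $3n+\sqrt{nJ}$ nats in total.

**One answer.** Condition on the past and on $j_t$. If $j_t=0$, then $u$ is already determined. Otherwise $z=(x_t-u)/(2^{j_t}\varepsilon)$ has norm in $(\frac12,1]$.

*Random directions.* Let the columns of $U$ be the Gram–Schmidt basis of the span of the directions, of dimension $q'=\min(q,d)$. The answer is a function of the directions, of $\lambda$, and of

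$$Y=\sqrt d\,U^\top(I+W/12)z .$$

The directions are independent of $(u,W)$, so $\mathbb E\|Y\|^2\le9q'/4$. Hence the differential entropy of $Y$ is at most $Cq'$. Given $u$ and the directions, the density of $Y$ is at most twice that of a Gaussian with covariance at least $I/576$. Its conditional entropy is thus at least $-Cq'$. The answer reveals at most $Cq$ nats.

*Two points.* Given the difference of the two values, the noise $\zeta$ limits the further information to $\frac12\log2$. If the points coincide, the difference is zero. Otherwise, up to a known factor, it equals $\lambda Z$, where $Z=v^\top(I+W/12)z$ and $v$ is a known unit vector.

We have $|Z|\le3/2$, and the density of $Z$ is at most $C\sqrt d$. Therefore $\mathbb E\big|\log|\lambda Z|\big|\le C\log(2d)$. A real variable with absolute mean $a$ has differential entropy at most $\log(2ea)$, so the entropy of $\log|\lambda Z|$ is at most $C\iota$. Given $u$, it is at least the entropy of $\log\lambda$, an absolute constant. The sign adds at most $\log2$. The answer reveals at most $C\iota$ nats.

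**Conclusion.** Taking $q=1$ for the two-point oracle, we have shown that

$$H/4\le C\iota\,qn+\sqrt{nJ}.$$

Hence $qn\ge c\min\{H/\iota,H^2/J\}$. The cost is $qT\ge\kappa qn/12$, which gives the bound.

If $K$ is connected, its projection on the direction of a diameter is an interval of length $\operatorname{diam}K$. So $e^H\ge\operatorname{diam}K/(4\varepsilon)$, which gives $J\le3H$ and the last claim. ∎
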